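\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\hD}{\widehat D}
\DeclareMathOperator*{\av}{av}

\begin{document}

\title{\textbf{FrameProbe: Recovering an Unknown Manifold and Its Density from an Undirected Nearest-Neighbor Graph of Bounded Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-nearest-neighbor graph is the starting point of much of manifold learning and clustering. A basic question is how much of the data survives in this graph once the edge weights are discarded. Existing guarantees recover the density and the distances from a \emph{directed} graph on a \emph{flat} $d$-dimensional domain, and they require $k\gg n^{2/(d+2)}$. For an undirected graph on an unknown manifold, the limits of the shortest-path distance and of the graph Laplacian carry no information about the density. We prove that the graph nevertheless determines both the Riemannian metric and the density, up to one global scale. A constant $k$ suffices when $d\geq3$, and $k$ may tend to infinity arbitrarily slowly when $d=2$. Our estimator, \textsf{FrameProbe}, reads the gradient of the density from the random fluctuations of vertex degrees, and aligns many such readings to a common frame before averaging them. Its error on the giant component is uniformly bounded by a negative power of $k^{2/d}n^{1-2/d}$. The result holds for both the union graph and the mutual graph.
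\end{abstract}

\section{Introduction}

Many learning methods first replace a data set by its $k$-nearest-neighbor ($k$NN) graph. Sometimes the graph is all that is available, for example when similarities can be compared but not measured. The construction adapts to the local density, so a crowded region and a sparse region produce graphs that look alike. It is therefore unclear whether the density, and with it the true distances, can be learned from the adjacency matrix.

This question was posed by \citet{vLA13}. \citet{HSJ15} gave a consistent estimator for $n$ points in a domain of $\R^d$, using the directed graph with $k=\omega(n^{2/(d+2)}\log^{d/(d+2)}n)$. They suggested from simulations that the true degree requirement may be much lower.

The graphs of manifold learning differ from this setting in three ways. The degree is a constant, the edges are undirected, and the points lie on an unknown curved space. Together these differences appear to remove the signal. Existing estimators use the drift of the directed edges toward high density, and symmetrization erases that drift. Flatness constrains the geometry that shortest paths reveal, and an unknown manifold provides no such constraint.

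We show that recovery is possible with all three differences present. There is a constant $k_0(d)$ such that the undirected graph determines the metric and the density whenever $k_0\leq k\leq n^{1/(10d)}$ and $k^{2/d}n^{1-2/d}\to\infty$.

The estimator has two parts. The first is a function of the degrees of two nearby vertices, whose mean responds to the gradient of the density along the line joining them. The response has order $n^{-1/d}$ for fixed $k$, so polynomially many readings must be averaged. The second part orients these readings consistently. This is delicate, because orientations are estimated from the same graph, and even a slight correlation with the readings would overwhelm the response. We carry a frame to each site in short randomized steps, and prove that the frame forgets the errors made on the way.

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:method} gives the algorithm and the main theorem. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

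\section{Preliminaries}\label{sec:pre}

\subsection{Nearest-Neighbor Graphs on a Manifold}

Let $(\M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\geq2$ and with geodesic distance $d_g$. The points $X_1,\dots,X_n$ are i.i.d.\ from a positive $C^2$ density $p$, and we write $u=\log p$. Neighbors are ranked by a measurable dissimilarity $\varrho$ with
\[
\varrho\geq c\,d_g,\qquad |\varrho-d_g|\leq C\,d_g^3 .
\]
This covers the geodesic distance, and also the ambient Euclidean distance on a submanifold.

The \emph{union} graph joins $i$ and $j$ if either is among the $k$ nearest neighbors of the other. The \emph{mutual} graph joins them if both are. We observe one of these graphs, and we know its type, $k$ and $d$. We do not know $\M$, $g$, $\varrho$ or $p$. Rescaling $g$ does not change the graph, so one global scale is unidentifiable.

\subsection{What the Continuum Limits See}

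Let $\omega_d$ be the volume of the unit ball, and put
\begin{equation}
r=(k/n)^{1/d},\qquad N=nr^2=k^{2/d}n^{1-2/d},\qquad \tilde g=r^{-2}(\omega_dp)^{2/d}g. \tag{2.1}
\end{equation}
In the metric $\tilde g$ the sample has constant intensity $\lambda=k/\omega_d$, and a unit ball holds about $k$ points. Lengths on $\M$ refer to $\tilde g$ unless stated otherwise.

\begin{exam}[The standard limits do not identify the density]
Up to constant factors, the shortest-path distance of the union graph converges to $d_{\tilde g}$ \citep{AvL12}, and its Laplacian converges to the Laplace--Beltrami operator of $\tilde g$ \citep{CGT22}. For any smooth $\phi$, the pairs $(g,p)$ and $(e^{2\phi}g,e^{-d\phi}p)$ have the same $\tilde g$. Thus every smooth positive function is a possible density, given these limits.
\end{exam}

The \emph{chart} at $x\in\M$ consists of the normal coordinates of $g$ at $x$, multiplied by $(\omega_dp(x))^{1/d}/r$. On the ball of radius $H\leq c/r$ in this chart, Taylor expansion gives
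\begin{equation}\label{chart}
\begin{gathered}
\varrho(y,y'),\ d_g(y,y')=\mathrm{const}\cdot|y-y'|\,(1+O(r^2H^2)),\qquad d_{\tilde g}(y,y')=|y-y'|\,(1+O(rH)),\\
\text{intensity at }y=\lambda\exp\big(\langle\gamma,y\rangle+O(r^2H^2)\big).
\end{gathered}\tag{2.2}
\end{equation}
Here $\gamma$ is the gradient of $u$ at $x$ in the chart, so $|\gamma|=O(r)$.

\subsection{Hop Distances at Bounded Degree}

Let $D$ be the hop distance, and let $\hD=D/\mu$, with $\mu$ as in Proposition~\ref{prop:flat}. At bounded degree the graph has many small components, and $\hD$ is accurate only at large scales.

\begin{defn}[Resolution]
A region is \emph{resolved at scale $h$} if there is a component, whose vertices we call \emph{big}, such that:
\begin{itemize}
\item[(R1)] every ball of radius $h$ centered in the region holds at most $Ckh^d$ vertices and at least $ckh^d$ big ones;
\item[(R2)] every other component that meets the region has spatial diameter less than $h$;
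\item[(R3)] $|\hD(x,y)-|x-y||\leq h$ for all big $x,y$ in the region.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:flat}
For every $k\geq k_1(d)$ there is $\mu=\mu(d,k)\in[c,C]$ with the following property. In the $k$NN graph of a Poisson process of intensity $\lambda$ on $\R^d$, a given ball of radius $H\geq C$ is resolved at scale $H^{3/4}$ with probability at least $1-\exp(-H^c)$.
\end{prop}

\begin{prop}\label{prop:man}
There is $\beta=\beta(d)\in(0,1/(320(d+2))]$ such that, for $k_1\leq k\leq n^{1/(10d)}$, the following holds on $\M$ with probability tending to one. Properties (R1) and (R2) hold everywhere at scale $r^{-3\beta}$, with the largest component $\mathcal C$ as the big one. Moreover,
\[
|\hD(x,y)-d_{\tilde g}(x,y)|\leq C\big(r^{-3\beta}+r^\beta d_{\tilde g}(x,y)\big)\qquad\text{for all }x,y\in\mathcal C .
\]
\end{prop}

\subsection{Notation}

We identify vertices with their points. The positive constants $c,C$ may change from line to line and never depend on $k$ or $n$. In statements about $\R^d$ they depend only on $d$. On $\M$, multiplicative constants may also depend on $(g,\varrho,p)$. We write $\av$ for an average over a sphere, and $V(s)$ for the fraction of a unit ball covered by a second unit ball at distance $s$. The algorithm breaks ties uniformly at random.

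\section{Metric Recovery from Undirected Graphs}\label{sec:method}

A \emph{probe} estimates the derivative of $u$ along the first axis of a given frame. A probe of level $0$ takes one reading. A probe of level $j$ divides a cube into boxes, carries the frame into each box, and averages the probes of level $j-1$ taken there.

\subsection{Scales and Frames}

Fix $\alpha=\beta/100$ and a large constant $H_0=H_0(d)$. For $j\geq1$, let $b_j$ be the largest even integer not exceeding $\min\{H_{j-1},1/(rH_{j-1})\}^\alpha$, and define
\begin{equation}
m_j=\frac{H_{j-1}}{b_j},\quad \ell_j=\frac{m_j}{b_j},\quad P_j=H_{j-1}+16m_j,\quad H_j=2b_j^3P_j,\quad t_j=\frac{H_j}{b_j^{20}},\quad h_j=\frac{H_j}{b_j^{50}}. \tag{3.1}
\end{equation}
These are the margin, the size of a frame, the side of a box, the side of a cube, the tolerance of a step, and the required resolution. Put $\ell_0=\ell_1$ and $\rho=N^{-1/(40d^2)}$. The recursion stops at the last $J$ with $rH_J\leq\rho$. Let $j_*$ be the last $j$ with $H_j^{d+2}\leq r^{-1/40}$. For large $n$ and $N$, the definitions give
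\begin{equation}\label{scales}
b_j^{2/3}\leq b_{j+1}\leq b_j^{3/2},\quad rH_j\leq b_j^{-100},\quad H_{j_*}\geq r^{-4\beta},\quad rH_J\geq\rho^2,\quad r\ell_J\geq\rho^3. \tag{3.2}
\end{equation}
Since $H_j\geq2H_{j-1}$, we also have $\sum_{j\leq j_*}1/b_j\leq CH_0^{-\alpha}$ and $\sum_{j=j_*}^J1/b_j\leq CN^{-c}$.

A \emph{simplex} is an affinely independent tuple $\sigma=(x^-,x^+,x^2,\dots,x^d)$. Its \emph{frame} has origin $o=(x^-+x^+)/2$. Its axes $e_1,\dots,e_d$ come from Gram--Schmidt applied to $x^+-x^-,x^2-o,\dots,x^d-o$. The \emph{template} of size $\ell$ for a frame is
\[
(o-\ell e_1/2,\ o+\ell e_1/2,\ o+\ell e_2,\ \dots,\ o+\ell e_d).
\]
We say that $\sigma$ has size $\ell$ if each of its points is within $\ell/10$ of the corresponding point of this template. The \emph{flip} of $\sigma$ exchanges $x^-$ and $x^+$. It reverses $e_1$ and keeps the other axes. We refer to the direction $e_d$ as up.

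The coordinates of a point $y$ in the frame can be computed from the pairwise distances among $y$ and $\sigma$. One reconstructs $\sigma$ and solves the linear equations given by differences of squared distances to $y$. When $\sigma$ has size $\ell$ and $|y-o|\leq10\ell$, this map is $C$-Lipschitz. Substituting $\hD$ for the distances gives the \emph{estimated coordinates} of $y$.

\begin{defn}[Step]
A \emph{step} of level $j$ starts from a simplex $\sigma$ of vertices. It has a direction $\pm e_i$ and a new size, which is $\ell_j$ unless stated otherwise. Its \emph{targets} are the template points of the new size, translated by $2\ell_j$ in that direction. A \emph{candidate} for a target is a vertex within $\hD$-distance $5\ell_j$ of all points of $\sigma$ whose estimated coordinates are within $t_j$ of the target. The step picks a uniformly random candidate for each target, and these vertices form the next simplex.
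\end{defn}

\subsection{Reading the Gradient from Degrees}

Let $W$ be Gaussian white noise with $\E W(\varphi)^2=\omega_d^{-1}\int\varphi^2$, and define
\begin{equation}\label{T}
\Delta(x)=W(1_{B(x,1)}),\qquad T(x)=\av_{|y-x|=1}(\Delta(x)-\Delta(y))_+ . \tag{3.3}
\end{equation}
We will see that $T(x)$ is the limit of $(\deg x-k)/\sqrt k$ in the union graph. By symmetry, a density gradient has no first-order effect on the law of a single degree. It does affect the joint law of two degrees.

\begin{lem}\label{lem:psi}
There is a continuous $\psi:\R^2\to[-1,1]$, depending only on $d$, such that $\psi(s,s')=-\psi(s',s)$ and
\[
\E\big[\psi\big(T(-\tfrac32e_1),T(\tfrac32e_1)\big)\,W(x1_{B(0,10)})\big]=\kappa_0e_1\qquad\text{with }\kappa_0>0 .
\]
\end{lem}

The probe $Y_0(\sigma)$ needs finer distances than $\hD$. Link two vertices if they have $kV(s)$ common neighbors for some $s\in[1/4,1]$, and give the link length $s$. Consider the vertices whose shortest-path distance over links to every point of $\sigma$ lies in $[\ell_1,2\sqrt{b_1}\ell_1]$. Estimate their coordinates from link distances, and let $y^\pm$ be the ones nearest to $\sqrt{b_1}\ell_1e_d\pm\frac32e_1$. Then
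\[
Y_0(\sigma)=\pm\,\psi\left(\frac{|\deg y^--k|}{\sqrt k},\frac{|\deg y^+-k|}{\sqrt k}\right),
\]
with the plus sign for the union graph and the minus sign for the mutual graph. Algorithm~\ref{alg:probe} defines the higher probes. A branch that cannot be completed, for instance because a target has no candidate, returns $0$.

\begin{algorithm}[htb]
\caption{The probe $Y_j(\sigma)$ for $j\geq1$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE In the frame of $\sigma$, divide the cube $[-H_j/2,H_j/2]^{d-1}\times[0,H_j]$ into boxes of side $P_j$. Discard the lowest $b_j^2$ layers. Let $M_j$ be the number of remaining boxes.
\FOR{each remaining box, starting from $\sigma$ and using independent coins}
\STATE \textbf{Approach:} step up to the height of the floor of the box. Then step along $\pm e_1,\dots,\pm e_{d-1}$ in turn to the center of that floor.
\STATE \textbf{Run:} take $4b_j$ steps up, the last with new size $\ell_{j-1}$. Evaluate $Y_{j-1}$ at the resulting simplex.
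\ENDFOR
\STATE \textbf{Output:} the average of the $M_j$ values.
\end{algorithmic}
\end{algorithm}

The number of steps in each direction is fixed in advance, counting $2\ell_j$ per step. Approaches follow the walls between the boxes. A run places the next cube in the middle of its box, with a margin of $8m_j$ on every side. By induction, $|Y_j|\leq1$, and flipping $\sigma$ changes the sign of $Y_j$ in distribution over the coins. Little volume is wasted:
\begin{equation}\label{eff}
M_j\geq(1-C/b_j)(H_j/H_{j-1})^d. \tag{3.4}
\end{equation}

\subsection{The Estimator and Its Guarantee}

Algorithm~\ref{alg:main} integrates the readings. It uses a calibration constant $\kappa\in[\kappa_0/4,2\kappa_0]$, defined in Theorem~\ref{thm:flat} as an expectation under a homogeneous Poisson process. Like $\mu$, this constant does not depend on the manifold or the density.

\begin{algorithm}[htb]
\caption{\textsf{FrameProbe}}\label{alg:main}
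\begin{algorithmic}[1]
\STATE Draw $\lceil\rho^{-4d}\rceil$ vertices at random. Those in the largest component $\mathcal C$ are the landmarks.
\FOR{each pair of landmarks $x^-,x^+$ with $\hD(x^-,x^+)\in[0.98\ell_J,1.02\ell_J]$}
\STATE Complete the pair to a simplex $\sigma$ whose $\hD$-distances match, within $10h_J$, those of the template of size $\ell_J$ with its first two points moved to $o\pm\hD(x^-,x^+)e_1/2$.
\STATE Join the pair, and estimate $u(x^+)-u(x^-)$ by $\hD(x^-,x^+)\,Y_J(\sigma)/(\kappa\sqrt k)$.
\ENDFOR
\STATE Sum the estimates along a breadth-first tree of landmarks, rooted at $x_0$, to obtain $\hat u$. Give each vertex of $\mathcal C$ the value of its nearest landmark. Put $\hat p=e^{\hat u}$.
\STATE Give each pair $x,y\in\mathcal C$ with $\hD(x,y)\leq\ell_J$ the length $r(\omega_d\hat p(x))^{-1/d}(\hD(x,y)+h_J)$.
\STATE \textbf{Output:} $\hat p$, and the shortest-path distance $\hat d$ for these lengths.
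\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $d\geq2$ there are $k_0$ and $c>0$, depending only on $d$, such that the following holds. Suppose $k_0\leq k\leq n^{1/(10d)}$ and $N=k^{2/d}n^{1-2/d}\to\infty$. Given the union or the mutual $k$NN graph, with probability tending to one the output of \textsf{FrameProbe} satisfies
\[
\max_{x\in\mathcal C}\left|\frac{A^d\,\hat p(x)}{p(x)}-1\right|+\max_{x,y\in\mathcal C}\left|\frac{\hat d(x,y)}{A}-d_g(x,y)\right|\leq CN^{-c},
\]
where $A=p(x_0)^{1/d}$ is the global scale.
\end{thm}

For $d\geq3$ the theorem applies to every fixed $k\geq k_0$, with an error polynomially small in $n$. For $d=2$ we have $N=k$, so $k$ may diverge as slowly as we like. The directed graph determines the union graph and is therefore covered as well.

\subsection{Discussion}

\paragraph{The giant component.} By (R1), $\mathcal C$ contains a constant fraction of the sample in every region of $\M$. For $k\geq C\log n$ the graph is connected with high probability, and the bound covers all $n$ points.

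\paragraph{The role of $N$.} A reading has variance $O(1)$ and mean of order $\sqrt k\,r$. There is room for about $r^{-d}$ independent readings, so the squared signal-to-noise ratio is $kr^{2-d}=N$. When $d=2$, even losing a constant factor of the volume at each level would be too costly. This is why we need (\ref{eff}).

\paragraph{Dimension and running time.} By Proposition~\ref{prop:man}, the hop diameter of $\mathcal C$ has order $(n/k)^{1/d}$. Hence $d$ can also be estimated consistently. Given $\mu$ and $\kappa$, the algorithm performs polynomially many shortest-path computations.

\section{Related Works and Contributions}\label{sec:related}

\citet{vLA13} proposed to estimate $\nabla\log p$ from differences in the numbers of directed links and to integrate along paths. We follow that plan, with a different local statistic and a different way of averaging. The closest guarantee is that of \citet{HSJ15}, who invert the stationary law of the directed random walk. Besides the polynomial degree, their theorem assumes equicontinuity of that law. Related convergence results for the walk appear in \citet{THJ10} and \citet{Bon22}.

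Local ordinal embedding seeks points in $\R^d$ that reproduce the neighbor lists. \citet{TvL14} argue consistency at the same polynomial degree. \citet{AC17} proves it for $k\gg\sqrt{n\log n}$, given all distance comparisons among neighbors.

On unknown manifolds, \citet{HJM25} reconstruct the metric from random geometric graphs, where edge probabilities depend on the distance itself. Such graphs have a common unit of length, which a $k$NN graph lacks. \citet{Pal26} studies joint recovery of the metric and the density from graph Laplace operators at a fixed bandwidth. Common neighbors, hop distances and trilateration were combined for random geometric graphs by \citet{DDHM22}.

Two probabilistic ideas in our proofs are borrowed. Proposition~\ref{prop:flat} follows the methods of first-passage percolation: coarse graining \citep{AP96}, a penalized distance \citep{GM10}, and the use of isotropy to control the mean \citep{HN01}. Regenerating a walk at a string of steps that do not consult the surrounding environment is an idea of \citet{CZ04}.

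\paragraph{Our Contributions.}
\begin{itemize}
\item We recover the metric and the density of an unknown manifold from an unweighted, undirected graph. The degree is constant for $d\geq3$ and arbitrarily slowly growing for $d=2$.
\item We find a signal in the joint fluctuations of degrees that survives symmetrization.
\item We align dependent local readings with superpolynomially small bias, while losing only a constant factor in variance over all scales.
\end{itemize}

\section{Conclusion and Discussion}\label{sec:conc}

A sparse undirected $k$NN graph retains the geometry that its usual continuum limits lose. Several questions are not answered here. First, $k_0$ is not explicit, and we do not know whether recovery is possible as soon as a giant component exists. Second, the exponent $c$ is small and we prove no matching lower bound. Third, the theorem excludes manifolds with boundary and degrees above $n^{1/(10d)}$. Finally, the constants make \textsf{FrameProbe} impractical, and a simpler estimator based on Lemma~\ref{lem:psi} would be useful.

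\section*{Appendix}

Part A analyzes the probes under uniform sampling in $\R^d$. Part B proves Theorem~\ref{thm:main}. Part C proves Propositions~\ref{prop:flat} and~\ref{prop:man} and Lemma~\ref{lem:psi}. Part D states the standard results we use. Constants are chosen in the order $k_1,\beta,H_0,k_0$.

\subsection*{A. Uniform sampling}

For the analysis we introduce \emph{guarded} steps and runs. They use the true positions, and they \emph{read} the configuration $\Pi$ only in prescribed sets. We drop the index $j$ when it is clear.

A guarded step starts from any simplex of size $\ell$, whether or not its points are vertices. For a target $z$, let $B^\pm=B(z,(1\pm b^{-4})t)$. A point of $\Pi\cap B^+$ is \emph{anchored} if, in the graph of $\Pi\cap B(z,2t)$, it is connected to a point at distance at least $t/4$ from it. The step draws anchored points uniformly and independently. It accepts the first one that lies in $B^-$ or is a candidate of the real step on the graph of $\Pi\cap B(o,10\ell)$. If $B^-$ contains no anchored point, it takes $z$ itself.

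The step is \emph{clean} if, for every target, the first draw lies in $B^-$. Whether a step is clean, and its outcome if so, depend only on the frame, the coins and the balls $B(z,2t)$. We read $B(o,10\ell)$ only if the step is not clean.

A guarded step lands within $2t$ of its targets, so it turns the frame by $O(t/\ell)=O(b^{-15})$. A route has $O(b^5)$ steps. Its last step turns the frame by $O(t_j/\ell_{j-1})=O(b^{-9})$. Thus, for every configuration,
\begin{equation}\label{drift}
\text{origins are within $O(\ell b^{-5})$, and axes within $O(b^{-9})$, of their nominal values.}\tag{A.1}
\end{equation}

The \emph{guarded run} $U_j(\sigma)$ takes the $4b$ steps of a run as guarded steps. It then evaluates the real probe $Y_{j-1}$ on the graph of $\Pi\cap Q$, where $Q$ is the cube of that probe enlarged by $m$ on every side. It returns $0$ if the last simplex contains a non-vertex. Its \emph{zone}, in the frame of $\sigma$, is
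\[
Z(\sigma)=[-P/2+m,\ P/2-m]^{d-1}\times[m,\ P-m].
\]
By (\ref{drift}), $Q\subset Z(\sigma)$.

\begin{lem}\label{lem:couple}
Let $\sigma$ be a simplex of big vertices of size $\ell_j$. Suppose the ball of radius $10dH_j$ around it is resolved at a scale $h\in[C,h_j]$. Then the coins can be coupled so that each real approach and run of $Y_j(\sigma)$ equals its guarded version. Moreover, a guarded step of level $j$ in this ball is clean with probability $1-O(b_j^{-4})$ over its coins.
\end{lem}

\begin{proof}
By (R1), edges have length $O(h)$, also after restricting to one of the balls or cubes above. Restriction therefore preserves adjacency lists at distance more than $Ch$ from the boundary. By (R3), a search from a big vertex up to $\hD$-distance $s$ stays within distance $s+h$.

It follows from (R2) that the anchored points are exactly the big points of $B^+$. Restricting to $B(o,10\ell)$ does not change the candidates. Estimated coordinates have error $O(h)\leq tb^{-4}$. So the candidates are big points of $B^+$, and they include all big points of $B^-$, which exist by (R1). Hence real and guarded steps have the same law. By (R1), the shell $B^+\setminus B^-$ holds a fraction $O(b^{-4})$ of the big points of $B^+$.

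For $j\geq2$ we have $h_j\leq t_{j-1}b_{j-1}^{-5}$, so the real steps of $Y_{j-1}$ also obey (\ref{drift}). That probe inspects only vertices within $C(\ell_{j-1}+H_{j-2})\leq C\ell_j$ hops of its simplices. The probe $Y_0$ inspects only vertices within $C\sqrt{b_1}\ell_1$ hops of its input. In both cases all inspected vertices are within $m_j/2$ of the cube, and restricting to $Q$ changes nothing.
\end{proof}

Let $\sigma_1,\dots,\sigma_{M_j}$ be the ends of the guarded approaches in a probe of level $j$. By (\ref{drift}), their zones are disjoint. They are at distance at least $m_j/2$ from the walls, and at height at least $H_j/(3b_j)$. The approaches read only within $11\ell_j$ of the walls. The steps of level $j+1$ that lead to the probe read only below height $11\ell_{j+1}\leq11H_jb_j^{-4/3}$. Therefore
\begin{equation}\label{fresh}
\text{the zone $Z(\sigma_i)$ is read only by its own run.}\tag{A.2}
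\end{equation}

Now fix a simplex $\sigma$ of size $\ell_j$ and an arbitrary configuration outside $Z=Z(\sigma)$. Let $\Pi\cap Z$ be Poisson with intensity $\lambda$. Define
\[
S(\varphi)=\frac1{\sqrt k}\Big(\sum_{x\in\Pi\cap Z}\varphi(x)-\lambda\int_Z\varphi\Big),\qquad v_j(\sigma)=\E[U_j(\sigma)\,S(x-o)]\in\R^d .
\]
Note that $\E S(\varphi)^2=\omega_d^{-1}\int_Z\varphi^2$ does not depend on $k$. We write $\delta_j$ for any quantity of size at most $\exp(-b_j^c)$. For $j\leq j_*$, the number $b_j$ is at least a fixed power of $H_j$, so $\delta_j$ absorbs factors $H_j^C$.

\begin{thm}\label{thm:flat}
Let $k\geq k_0$ and $2\leq j\leq j_*$. There is $\kappa_j\in[\kappa_0/4,2\kappa_0]$, depending only on $d,k,j$ and the type of graph, such that for every $\sigma$ and every outside configuration,
\[
|\E U_j|\leq\delta_j,\qquad \E U_j^2\leq CH_{j-1}^{-d},\qquad |v_j-\kappa_je_1|\leq C/b_j .
\]
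The calibration constant is $\kappa=\kappa_{j_*}$.
\end{thm}

\emph{Proof sketch.} After a string of clean steps, a run continues in unread territory and remembers only a frame. Reflecting that territory reverses its output, so the mean vanishes. This lets covariances pass from one level to the next.

\begin{proof}
Extend $\Pi\cap Z$ to a homogeneous Poisson process on $\R^d$. Let $\mathcal R_j$ be the event that this process resolves $B(o,20dH_j)$ at scale $(20dH_j)^{3/4}$. This scale is below $h_j$, and below $h_{j-1}$ if $j\geq2$. By Proposition~\ref{prop:flat}, $\mathcal R_j$ fails with probability $\delta_j$.

\paragraph{First step: Regeneration.}
We show that, for all $1\leq j\leq j_*$,
\begin{equation}\label{forget}
|\E U_j|+|\E[U_jS(1)]|\leq\delta_j. \tag{A.3}
\end{equation}
Among the steps $b+1,\dots,3b$, form $\lfloor b/10\rfloor$ consecutive blocks of $20$ steps. These steps read only inside $Z$. On $\mathcal R_j$, each block consists of clean steps with conditional probability $1-O(b^{-4})$. So there is a clean block except with probability $\delta_j$.

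Fix $i$ and stop in the middle of block $i$. Suppose that no earlier block was clean and that the first half of block $i$ was clean. Let $F$ be the current frame, and let $s$ be the nominal height that remains to be climbed. In the frame $F$, put
\[
\Omega=[-H_{j-1}/2-2m,\ H_{j-1}/2+2m]^{d-1}\times[3\ell/2,\ s+H_{j-1}+2m].
\]
By (\ref{drift}), $\Omega\subset Z$. No point of $\Omega$ has been read. Indeed, the target balls so far reach height at most $\ell+O(t)$, and the balls of radius $10\ell$ that were read have centers at least $19\ell$ below the origin.

Let $\Phi(F,\Pi)$ be the average, over the remaining coins, of $U_j$ times the indicator that the second half of the block is clean. These ten clean steps depend only on $F$ and on balls inside $\Omega$. They climb more than $19\ell$, so everything read afterwards is also inside $\Omega$. Hence $\Phi$ depends only on $F$ and $\Pi\cap\Omega$.

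Let $R$ be the reflection that reverses the first axis of $F$. The construction commutes with isometries, so $\Phi(RF,R\Pi)=\Phi(F,\Pi)$. Replacing $F$ by $RF$ flips every later simplex, so $\Phi(RF,\Pi)=-\Phi(F,\Pi)$. Together,
\begin{equation}\label{odd}
\Phi(F,R\Pi)=-\Phi(F,\Pi). \tag{A.4}
\end{equation}
Given the past and $\Pi\setminus\Omega$, the process $\Pi\cap\Omega$ is Poisson by Lemma~\ref{lem:poi}(a). Reflecting it preserves both its law and $S(1)$. Thus $U_j$ and $U_jS(1)$ integrate to zero on the event that block $i$ is the first clean block. Sum over $i$, and apply Cauchy--Schwarz on the event that no block is clean. This proves (\ref{forget}).

\paragraph{Second step: The lowest level.}
Fix $H_0$ and let $k\to\infty$. Condition on the steps of $U_1$. In their final frame, let $z=\sqrt{b_1}\ell_1e_d$ and $z^\pm=z\pm\frac32e_1$. The ball $B(z,10)$ is unread.

By Lemma~\ref{lem:donsker}, neighbor radii tend to $1$, and the common-neighbor count of $x,y$ divided by $k$ tends to $V(|x-y|)$. Both limits hold in probability, uniformly over the inspected vertices. Hence the link distances used by $Y_0$ converge to the Euclidean ones, and $|y^\pm-z^\pm|\to0$ in probability.

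Put $\Delta_k(y)=S(1_{B(y,1)})$, and define $T_k$ from $\Delta_k$ as in (\ref{T}). Let $r_y$ be the distance from $y$ to its $k$th neighbor. Then $k+1=kr_y^d+\sqrt k\,S(1_{B(y,r_y)})$, and Lemma~\ref{lem:donsker} gives, uniformly near $z$,
\[
r_y=1-\frac{\Delta_k(y)+o_P(1)}{d\sqrt k}.
\]
In the union graph, $\deg x-k$ counts the points $y$ with $r_x<|y-x|\leq r_y$. Cover the unit sphere around $x$ by cubes of a small fixed side. In each cube, replace $r_y$ by its minimum or its maximum. This bounds the count between counts in pieces of shells. These pieces have volume $O_P(k^{-1/2})$, so each count is $\lambda$ times the volume, up to $o_P(\sqrt k)$. Letting the side tend to zero and using the equicontinuity of $\Delta_k$, we obtain
\[
(\deg y^\pm-k)/\sqrt k=T_k(z^\pm)+o_P(1).
\]
So $Y_0-Y'\to0$ in $L^2$, where $Y'=\psi(T_k(z^-),T_k(z^+))$.

The variable $Y'$ depends only on $\Pi\cap B(z,10)$, and it is odd under the reflection exchanging $z^\pm$. It therefore has mean zero and is uncorrelated with the number of points in the ball. Only the term $S((x-z)1_{B(z,10)})$ of $S(x-o)$ contributes to the covariance. By Lemmas~\ref{lem:donsker} and~\ref{lem:psi} and (\ref{drift}),
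\begin{equation}\label{base}
|v_1-\kappa_0e_1|\leq C/b_1+o(1)\qquad(k\to\infty). \tag{A.5}
\end{equation}
This is uniform in $\sigma$ and the outside configuration, because all the limits concern the Poisson process inside $Z$. In the mutual graph, $k-\deg x$ counts the points with $r_y<|y-x|\leq r_x$. This replaces $\Delta_k$ by $-\Delta_k$, which the sign in $Y_0$ compensates.

\paragraph{Third step: Passing to the next level.}
On $\mathcal R_{j+1}$, the last simplex of $U_{j+1}$ consists of big vertices. Lemma~\ref{lem:couple} then shows that $U_{j+1}$ equals $M_j^{-1}\sum_iU_j(\sigma_i)$. By (\ref{fresh}) and Lemma~\ref{lem:poi}(a), these runs are independent given the $\sigma_i$ and the configuration outside their zones. By (\ref{forget}),
\[
\|U_{j+1}\|_2\leq M_j^{-1/2}\sup\|U_j\|_2+\delta_j ,
\]
where the supremum is over simplices and outside configurations. With (\ref{eff}), the numbers $K_j=H_{j-1}^{d/2}\sup\|U_j\|_2$ satisfy $K_{j+1}\leq(1+C/b_j)K_j+\delta_j$. So they are bounded, which proves the second-moment bound.

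Let $o_i$ be the origin of $\sigma_i$, and let $S_i$ be the analogue of $S$ for its zone. Write
\[
S(x-o)=S_{\rm out}+S_i(x-o_i)+(o_i-o)S_i(1),
\]
where $S_{\rm out}$ is the conditional mean of $S(x-o)$ given $\sigma_i$ and the configuration outside $Z(\sigma_i)$. Both $\E|S_{\rm out}|$ and $|o_i-o|$ are at most $H_j^C$. Multiply by $U_j(\sigma_i)$ and apply (\ref{forget}) conditionally. This gives
\begin{equation}\label{Psi}
v_{j+1}=\E\Psi+O(\delta_j),\qquad \Psi=M_j^{-1}\sum_iv_j(\sigma_i). \tag{A.6}
\end{equation}
By (\ref{drift}), $\sup|v_j-\kappa_0e_1|$ grows by at most $C/b_j$ from level $j$ to level $j+1$. Choose $H_0$ large, and then choose $k_0$ large in (\ref{base}). We obtain $|v_j-\kappa_0e_1|\leq\kappa_0/2$ for all $j\leq j_*$.

\paragraph{Fourth step: Calibration.}
The vector $\Psi$ in (\ref{Psi}) is now known to be bounded. It depends only on the last simplex of $U_{j+1}$, the coins and $\Pi\cap Q$. It commutes with isometries, and in distribution it changes sign under a flip.

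Repeat the first step with $\Psi$ in place of the output, using only the first block. Relation (\ref{odd}) becomes $\Phi(F,R\Pi)=-R\,\Phi(F,\Pi)$, where $R$ acts linearly on vectors. So the conditional mean of $\Phi$ is a multiple $\kappa_{j+1}$ of the first axis of $F$. This multiple is an expectation over a fresh Poisson process in $\Omega$, and hence does not depend on $F$ or the past. The first block is clean with probability $1-O(b_{j+1}^{-4})$. With (\ref{drift}), we get $\E\Psi=\kappa_{j+1}e_1+O(b_{j+1}^{-4})$. Now (\ref{Psi}) and the bound from the third step finish the proof.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:main}}

\emph{Proof sketch.} A probe of level $J$ is an average of runs of level $j_*$, which we call \emph{leaves}. A leaf is small enough that curvature is negligible and the density acts linearly.

\begin{proof}
Put $H=H_{j_*}$. The assumptions give $k\leq r^{-1/9}$, $H^{d+2}\leq r^{-1/40}$ and $\rho^{-2d}\leq r^{-1/8}$.

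\paragraph{First step: Reduction to flat leaves.}
We analyze each probe of level $j\geq j_*$, and each leaf, in the chart at a point of its initial simplex. On the event of Proposition~\ref{prop:man}, by (\ref{chart}) and (\ref{scales}), all balls of radius $10dH_j$ are resolved at a scale at most $h_j$.

For a pair of sampled vertices, define $\overline Y$ as follows. Select the initial simplex in the graph restricted to the ball of radius $10\ell_J$ around $x^-$, and abandon the pair unless the result has size $\ell_J$. Use guarded steps, with neighbors ranked by $\varrho$, down to the start of each leaf. There evaluate $U_{j_*}$, with neighbors ranked by the Euclidean distance of the leaf's chart. Let $\overline Y$ be the average over the leaves.

Within a probe of level $j$, a change of chart has derivative within $O(rH_j)=O(b_j^{-100})$ of a fixed orthogonal matrix. So (\ref{drift}) remains valid. By (\ref{fresh}) at each level, the zones of the leaves are disjoint, and each is read only by its own leaf. By (\ref{eff}), there are at least $c(H_J/H_{j_*-1})^d$ leaves.

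Call a vertex \emph{tied} if its $k$th and $(k+1)$th smallest $d_g$-distances differ by a relative amount at most $C(rH)^2$. Given the larger distance, the $k$ nearer points are i.i.d.\ in the ball of that radius. So a vertex is tied with probability $O(kr^2H^2)$. By Markov's inequality, with probability tending to one there are at most $r^{3/2-d}$ tied vertices.

Suppose no vertex within $10dH_{j_*-1}$ of a leaf is tied. By (\ref{chart}), the true and Euclidean graphs agree around it, and the proof of Lemma~\ref{lem:couple} shows that the real and guarded leaves coincide. Each tied vertex affects $O(1)$ leaves. Hence, with probability tending to one, for all joined pairs,
\begin{equation}\label{B1}
|Y_J-\overline Y|\leq Cr^{3/2-d}(H/H_J)^d\leq r^{5/4}. \tag{B.1}
\end{equation}

\paragraph{Second step: Mean and variance.}
Condition on the positions of the pair. The variable $\overline Y$ depends on a ball of probability mass $o(1)$. By Lemma~\ref{lem:poi}(c), we may replace the other points by a Poisson process of intensity $np$, at the cost of a constant factor in probabilities.

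Condition also on the initial simplices of the leaves and on the configuration outside their zones. The leaves are then independent. In the zone of a leaf the intensity is $\lambda(1+f)$, where $f(x)=\langle\gamma,x\rangle+O(r^2H^2)$. Thus $\chi=\lambda\int f^2\leq CkH^{d+2}r^2\leq r^{3/2}$.

Let $\E_0$ refer to the intensity $\lambda$. Lemma~\ref{lem:poi}(b), Theorem~\ref{thm:flat} and (\ref{forget}) give
\[
\E U_{j_*}=\E_0U_{j_*}+\sqrt k\,\E_0[U_{j_*}S(f)]+O(\chi)=\kappa\sqrt k\,\langle\gamma,e_1\rangle+O\big(\sqrt k\,r/b_{j_*}+r^{3/2}\big).
\]
They also give $\E U_{j_*}^2\leq\E_0U_{j_*}^2+C\sqrt\chi\leq CH_{j_*-1}^{-d}$.

By (\ref{drift}) and the smoothness of $u$, the value of $\langle\gamma,e_1\rangle$ at a leaf differs from its value at the initial simplex by $O(r\rho+r\sum_{j\geq j_*}1/b_j)=O(rN^{-c})$. The conditional variance of $\overline Y$ is at most $CH_J^{-d}\leq Cr^d\rho^{-2d}$. Apply Chebyshev's inequality with threshold $\sqrt k\,r\rho$. Except with probability $C\rho^{-2d-2}/N$, a pair that is not abandoned satisfies
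\begin{equation}\label{B2}
\big|\overline Y/(\kappa\sqrt k)-\langle\gamma,e_1\rangle\big|\leq CrN^{-c}. \tag{B.2}
\end{equation}
There are $O(\rho^{-8d})$ pairs, and $\rho^{-10d-2}/N\to0$. So (\ref{B2}) holds for all of them with probability tending to one.

\paragraph{Third step: Integration.}
By (R1) and (\ref{scales}), every ball of radius $\ell_J/1000$ holds at least $c\rho^{3d}n$ vertices of $\mathcal C$. A union bound over a net of size $O(\rho^{-3d})$ shows that the landmarks are $\ell_J/200$-dense with probability tending to one.

Since $d\geq2$, any two points within $\ell_J$ of each other have a third point at distance $(1+o(1))\ell_J$ from both. Hence two such landmarks are connected through two joined pairs. The landmark graph is therefore connected, with diameter $O(1/(r\ell_J))$.

By (\ref{B1}), (\ref{B2}), (R3) and Taylor's theorem, each estimated increment of $u$ has error $O(r\ell_JN^{-c})$. Passing to the nearest landmark adds $O(\rho)$. Thus $\hat u=u-u(x_0)+O(N^{-c})$ on $\mathcal C$, which is the claim about $\hat p$.

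By (2.1), each length in the last stage of Algorithm~\ref{alg:main} is at least $(1-CN^{-c})A\,d_g(x,y)$. This gives the lower bound on $\hat d$. For the upper bound, cut a minimizing $g$-geodesic into pieces of $\tilde g$-length $\ell_J/2$ and one shorter piece. Move each cut point to a vertex of $\mathcal C$ within $h_J$. Since $h_J/\ell_J\leq CN^{-c}$, the resulting path has length at most $A\,d_g(x,y)+CN^{-c}$.
\end{proof}

\subsection*{C. Technical lemmas}

\subsubsection*{Proof of Proposition~\ref{prop:flat}}

\paragraph{First step: Coarse connectivity.}
Tile $\R^d$ by closed cubic cells of side $1/(10\sqrt d)$. Two cells are adjacent if they touch. A cell is \emph{good} if every cell within distance $20$ holds between half and twice its expected number of points. A cell is bad with probability at most $Ce^{-ck}$, and these events have a bounded range of dependence.

Near a good cell, points in equal or adjacent cells are mutual neighbors. Also, an edge whose segment meets a good cell has length at most $3$. Otherwise the neighbor ball of one endpoint would contain a ball of radius $3$ meeting that cell, and such a ball holds more than $k+1$ points.

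Let $q$ be large. A good cell is a \emph{core} cell if no connected cluster of at most $\sqrt q$ bad cells separates it from infinity. Take $k_1$ large, and work in a ball of radius $q^{C_1}$, with $C_1$ fixed below. With probability at least $1-\exp(-q^{1/3})$:
\begin{itemize}
\item every bad cluster has at most $\sqrt q$ cells, and there are no bad cells if $k>q$;
\item every ball of radius $q$ holds at most $Ckq^d$ points, and at least half of its cells are core cells.
\end{itemize}
The first item is a union bound, as there are at most $C^i$ connected sets of $i$ cells through a given cell. The same count shows that a cell is a core cell with probability at least $0.9$. This event is determined within distance $C\sqrt q$. The second item follows from a Poisson tail bound and Hoeffding's inequality on sublattices of spacing $C\sqrt q$.

The outer boundary of an outermost bad cluster consists of core cells, and it is connected by Lemma~\ref{lem:bd}. So every curve of diameter at least $C\sqrt q$ meets a core cell. By following a segment and going around the clusters it meets, we can join two core cells at distance $s$ through $C\sqrt q(1+s)$ good cells.

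Hence the points in core cells lie in one component, and (R1) and (R2) hold at scale $q$. A big vertex reaches a core cell by a simple path within distance $q$ of it. This path has at most $Cq^{d+1}$ vertices if $k\leq q$, and it is not needed if $k>q$. Therefore
\begin{equation}\label{crude}
D(x,y)\leq Cq^{d+1}(1+|x-y|)\qquad\text{for big }x,y. \tag{C.1}
\end{equation}

\paragraph{Second step: A penalized distance.}
For any $x,y\in\R^d$, let $D_q(x,y)$ be the least cost of a chain of moves from $x$ to $y$. A move is either an edge of length at most $q$, at cost $1$, or an arbitrary jump of length at most $1$, at cost $q^{d+3}$. Then
\[
|x-y|/q\leq D_q(x,y)\leq q^{d+3}(1+|x-y|).
\]
On the event of the first step, $D_q=D$ for big vertices whose optimal chains stay in the ball. Indeed, if a chain makes $i\geq1$ jumps between consecutive big vertices, these vertices are within $Cqi$ of each other. By (\ref{crude}), a path in the graph is cheaper.

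Let $s=|x-y|\geq q$. An optimal chain has at most $q^Cs$ moves. At most $q^C$ of them start in any ball of radius $3q$, since otherwise jumps would give a shortcut. An edge of length at most $q$ is determined by the points within $2q$ of an endpoint. So only $q^Cs$ cells can affect the chain, and changing one of them adds at most $q^C$ to the cost. Put $a_q(s)=\E D_q(0,se_1)$. By isotropy and Lemma~\ref{lem:tal}, for some $C_0\geq d+4$,
\begin{equation}\label{conc}
\mathbb P\big(|D_q(x,y)-a_q(s)|>\tau q^{C_0}\sqrt s\big)\leq Ce^{-\tau^2}. \tag{C.2}
\end{equation}

The function $a_q$ is subadditive, so $\mu_q=\lim a_q(s)/s$ exists. A chain from $0$ to $2se_1$ contains two disjoint pieces, each spanning a distance $s+O(q)$ inside $B(0,4s)$. Apply (\ref{conc}) to all pairs in a unit net of this ball. We get
\[
a_q(2s)\geq2a_q(s)-Cq^{C_0}\sqrt{s\log s}.
\]
Summing over dyadic multiples of $s$ gives $|a_q(s)-\mu_qs|\leq Cq^{C_0}\sqrt{s\log s}$.

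\paragraph{Third step: Removing the penalty.}
Suppose $q\leq H^{1/(10C_0)}\leq4q$. Take $C_1=10C_0+d+6$, so that optimal chains between points of $B(0,H)$ stay well inside the ball of the first step. Use (\ref{conc}) on a net with $\tau=q^{C_0}$. With probability at least $1-\exp(-H^c)$,
\[
|D(x,y)-\mu_q|x-y||\leq CH^{0.7}\qquad\text{for all big }x,y\in B(0,H).
\]
Applying this to $q$ and $2q$ with the same $H$ shows that $|\mu_q-\mu_{2q}|\leq CH^{-0.3}$. So along powers of two, $\mu_q$ converges to some $\mu\leq C$, and we may replace $\mu_q$ by $\mu$ in the display.

Finally, the segments of a path from near $0$ to distance $s$ meet a connected set of at least $cs$ cells. By the count in the first step, with probability tending to one at least half the cells of every such set are good. Each edge meets $O(1)$ good cells, so $\mu\geq c$. This proves (R3). Properties (R1) and (R2) at scale $H^{3/4}$ follow from those at scale $q$. \qed

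\subsubsection*{Proof of Proposition~\ref{prop:man}}

By Lemma~\ref{lem:poi}(c), it suffices to obtain failure probability $O(n^{-2})$ for a Poisson sample. Put $H=r^{-4\beta}$ and choose $q$ as above. Take $\beta$ so small that $q^{C_1}\leq r^{-1/(100d)}$.

In a chart ball of radius $q^{C_1}$, the intensity is $\lambda(1+o(1))$ and distances are distorted by a factor $1+o(1)$. The first step above therefore applies to the true graph, and so does the identity $D_q=D$.

Couple the sample with a homogeneous process by thinning. Call a cell \emph{defective} if some edge of length at most $q$ with an endpoint in it belongs to exactly one of the true graph and the homogeneous Euclidean graph. This requires an unmatched point or a near tie within distance $Cq$. By (\ref{chart}), its probability is at most
\[
Cq^d\big(k\,rq^{C_1}+k^2(rq^{C_1})^2\big)\leq r^{1/2}.
\]
These events have range of dependence $Cq$, and there are $O(r^{-1/100})$ cells. So $i$ well-separated defective cells exist with probability at most $r^{i/3}$. Hence, except with probability $n^{-3}$, the defective cells lie in $O(1)$ balls of radius $Cq$. Crossing these balls by jumps changes $D_q$ by $O(q^{d+4})$. Thus the ball of radius $H$ satisfies (R1) and (R2) at scale $H^{3/4}$, and (R3) with error $CH^{3/4}$.

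Take a union bound over a unit net of $\M$. Big components of overlapping balls coincide, and $\M$ is connected, so they form one component. By (R1) and (R2) it is the largest. To compare $\hD$ with $d_{\tilde g}$ globally, cut a shortest path for either distance into pieces of length about $H/10$. Each piece contributes an error $O(H^{3/4})$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:psi}}

Put $z^\pm=\pm\frac32e_1$ and $G=W(x1_{B(0,10)})$. Then $\E[\Delta(y)G]=y$ for $|y|\leq9$. If we add a linear function to $\Delta$, the derivative of $T(x)$ with respect to its slope is
\[
w(x)=\av_{|y-x|=1}1\{\Delta(y)<\Delta(x)\}\,(x-y).
\]
Let $\mathbb Q_s$ be the probability measure with density proportional to $e^{sT(z^-)}$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\frac{\E[e^{sT(z^-)}\,T(z^+)\,G]}{\E e^{sT(z^-)}}=\E_{\mathbb Q_s}\big[w(z^+)+s\,T(z^+)\,w(z^-)\big]. \tag{C.3}
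\end{equation}
We compute the limit as $s\to\infty$.

On the unit sphere around $z^-$, let $\xi(y)=\Delta(z^-)-\Delta(y)$ and $L=\av\xi$. The covariance of $\xi(y)$ and $\xi(y')$ is $1-2V(1)+V(|y-y'|)$. It is positive, because $V(1)<1/2$ for $d\geq2$. Let $I$ be the rate function of $\xi$. Since $\av f_+=\max_{0\leq\theta\leq1}\av(\theta f)$,
\[
\sup_f\big(\av f_+-I(f)\big)=\sup_{0\leq\theta\leq1}\tfrac12\operatorname{Var}\big(\av(\theta\xi)\big).
\]
By positivity, the right side is attained only at $\theta=1$. So the unique maximizer on the left is $f=\operatorname{Cov}(\xi,L)$, which is a positive constant by symmetry. By Lemma~\ref{lem:ldp}, the event $\mathcal E=\{\min\xi>0\}$ has $\mathbb Q_s$-probability at least $1-e^{-cs^2}$ for large $s$.

On $\mathcal E$ we have $w(z^-)=0$ and $T(z^-)=L$. The Gaussian tail of $\sup_{B(0,9)}|\Delta|$ gives $\E_{\mathbb Q_s}T(z^+)^2=O(s^2)$. Hence the second term in (\ref{ibp}) tends to zero.

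Let $\mathbb Q'_s$ have density proportional to $e^{sL}$. It shifts $\Delta$ by $s\phi$, where
\[
\phi(y)=V(|y-z^-|)-\av_{|y'-z^-|=1}V(|y-y'|).
\]
We have $\mathbb Q'_s(\mathcal E)\to1$, and the two measures agree conditionally on $\mathcal E$. So we may compute the first term in (\ref{ibp}) under $\mathbb Q'_s$.

The function $\phi$ is negative for $2\leq|y-z^-|<3$ and zero for $|y-z^-|\geq3$. In particular $\phi(z^+)=0$. On the unit sphere around $z^+$, consider the cap $\Gamma=\{|y-z^-|<3\}$. The probability that $\Delta(y)<\Delta(z^+)$ tends to $1$ on $\Gamma$, and equals $1/2$ elsewhere. Therefore (\ref{ibp}) tends to $\frac12\av1_\Gamma(y)(z^+-y)$, which is a positive multiple of $e_1$.

Fix a large $s$, and truncate $(a,a')\mapsto e^{sa}a'$ at a high level. This gives a bounded continuous $\psi_0$ for which $\E[\psi_0(T(z^-),T(z^+))G]$ has a positive first coordinate. The other coordinates vanish by symmetry. By reflection, $\psi_0(a,a')-\psi_0(a',a)$ has twice this covariance. Rescaling it gives $\psi$. \qed

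\subsection*{D. Auxiliary lemmas}

\begin{lem}[Poisson processes; see \citealp{LP17}]\label{lem:poi}
\leavevmode
\begin{itemize}
\item[(a)] Suppose finitely many sets are read in turn, each determined by independent coins and the points read before. Given what was read, the process on the unread set is Poisson with its original intensity.
\item[(b)] On a bounded set, let $\Lambda$ be the likelihood ratio of intensity $\lambda(1+f)$ to intensity $\lambda$. If $\chi=\lambda\int f^2\leq1$, then $\E_0(\Lambda-1)^2=e^\chi-1$ and $\E_0(\Lambda-1-\sqrt k\,S(f))^2=e^\chi-1-\chi\leq\chi^2$.
\item[(c)] The law of $n$ or $n-2$ i.i.d.\ points from $p$ has density at most $C\sqrt n$ with respect to the Poisson process of intensity $np$. After restriction to a set of mass at most $1/2$, the density is at most $C$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows by induction from independence on disjoint sets. For (b), use $\Lambda=e^{-\lambda\int f}\prod_{x\in\Pi}(1+f(x))$ and the Laplace functional. For (c), condition the Poisson process on its total count and apply Stirling's formula.
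\end{proof}

\begin{lem}[\citealp{Tal95}]\label{lem:tal}
Let $f$ be a function of independent coordinates. Suppose that for every $\omega$ there are $c_i(\omega)\geq0$ with $\sum_ic_i(\omega)^2\leq K^2$ and $f(\omega')\leq f(\omega)+\sum_{i:\omega_i'\neq\omega_i}c_i(\omega)$ for all $\omega'$. Then $\mathbb P(|f-\E f|>K\tau)\leq Ce^{-c\tau^2}$.
\end{lem}

\begin{lem}[\citealp{Tim13}]\label{lem:bd}
Let $\mathcal B$ be a finite connected set of cells in $\R^d$, $d\geq2$. The cells adjacent to $\mathcal B$ that can be joined to infinity outside $\mathcal B$ form a connected set.
\end{lem}

\begin{lem}[Donsker's theorem; \citealp{vdVW96}]\label{lem:donsker}
Let $\mathcal F$ consist of the Boolean combinations of a fixed number of balls and cubes inside a bounded set. As $k\to\infty$, $(S(1_B))_{B\in\mathcal F}$ converges weakly to $(W(1_B))_{B\in\mathcal F}$ in the supremum norm. In particular, it is bounded in probability and asymptotically equicontinuous for the volume of the symmetric difference.
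\end{lem}

\begin{lem}[Gaussian large deviations and Varadhan's lemma; \citealp{DS89}]\label{lem:ldp}
Let $\xi$ be a centered Gaussian element of a separable Banach space, and let $I$ be half its squared Cameron--Martin norm. Let $\Theta$ be Lipschitz, and suppose $\Theta-I$ has a unique maximizer $f$. Under the law tilted by $\exp(s^2\Theta(\xi/s))$, the probability that $\xi/s$ lies outside a given neighborhood of $f$ is at most $e^{-cs^2}$ for large $s$.
\end{lem}

\end{document}
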